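\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb,bm,mathtools}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\z}{\bm{z}}
\newcommand{\y}{\bm{y}}
\newcommand{\w}{\bm{w}}
\newcommand{\g}{\bm{\gamma}}
\newcommand{\Sk}{\mathcal{S}_k}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\polylog}{polylog}

\begin{document}

\title{A Square-Root Law for Scale Recovery With a Fixed Sensing Matrix and a Generative Compound Gaussian Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
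\maketitle

\begin{abstract}
Under a generative compound Gaussian (CG) prior, a signal in $\mathbb{R}^n$ is the entrywise product of a Gaussian vector and a scale vector produced by a generator with $d$ latent variables. We determine, up to logarithmic factors, how many rows one fixed sensing matrix needs in order to recover the scale, from a single realization, for every generator. We consider polynomially Lipschitz generators whose outputs have entries in $[0,1]$ and energy at most $k$, with $d\le k/\polylog n$ and additive noise no stronger than the Gaussian factor. Either component of the prior alone requires nearly $k$ rows or more. Together they require about $\sqrt{kd}$. The upper bound is attained by an explicit deterministic matrix, and the lower bound holds for every matrix. For a centered Gaussian or sub-Gaussian factor, the scale may lie outside the range of the generator, and the representation error enters with leading constant one. For scales in the range, the law extends to a Gaussian factor whose mean is polynomially larger than its standard deviation. Our estimators search a net of the latent space and take time exponential in $d$.
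\end{abstract}

\section{Introduction}

\subsection{Motivation}

\IEEEPARstart{A}{n} imaging instrument is usually built once, while the prior used to solve its inverse problem (IP) is retrained for each new dataset. The standard guarantee for generative adversarial network (GAN) priors assumes the opposite order. Bora \textit{et al.}~\cite{bora} fix a generator with $d$ latent variables and then draw a random matrix with about $d$ rows, up to logarithmic factors. No such guarantee holds for all generators at once, since the range of a generator may run along the kernel of the matrix.

Lyons, Raj, and Cheney~\cite{lyons} proposed a dual-structured prior, in which the generator supplies the scale variable of a compound Gaussian (CG) vector. In compressive sensing and in tomography with a fixed Radon matrix, their method compared favorably with GAN priors, including the sparse-deviation model of~\cite{dhar}, and it tolerated poorly trained generators. A related prior is learned from compressed data in~\cite{bock}. The theory in~\cite{lyons} concerns the convergence of an optimization method, and it leaves three statistical questions open:
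\begin{itemize}
\item Can the two priors together achieve something that neither achieves alone?
\item Can one deterministic matrix serve every generator, and with how many rows?
\item What survives when the generator is inaccurate?
\end{itemize}
We answer these questions for the recovery of the scale variable, and then draw consequences for the signal.

The closest earlier results concern speckle noise, which is the centered CG model under another name. Following~\cite{zhou}, Xing, Jana, and Maleki~\cite{xing} found the minimax rate for Gaussian random matrices. For a $d$-dimensional class of scales whose $n$ entries are all bounded away from zero, their rate gives the threshold $m\approx\sqrt{nd\log n}$. The square root in this dense, random setting is therefore theirs. Chen \textit{et al.}~\cite{chen} attain the same rate by projected gradient descent. For undersampled matrices, they assume two concentration conditions on the matrix and the class, which they verify for Gaussian matrices. These results assume that the scale lies in the class. They supply neither an explicit undersampled matrix nor a lower bound over all matrices.

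That $m$ measurements carry about $m^2$ correlations is also the basis of support recovery from many snapshots~\cite{pal,ramesh}. It is difficult to exploit this deterministically when the scale has $k$ nonzero entries in arbitrary positions and $n\gg m^2$. The usual coherence argument for the correlations requires $m\gtrsim k$. Explicit restricted isometries, even without the required product structure, are known only up to sparsity $(\text{number of rows})^{2/3-o(1)}$~\cite{km}.

\subsection{Contributions}
For scales with entries in $[0,1]$ and energy at most $k$, and for Lipschitz generators of such scales, we:
\begin{enumerate}
\item Construct an explicit matrix, with at most $m$ rows and independent of the generator, for which the variance vector is estimated with squared error of order $d(1+k/m)^2$. This holds up to logarithmic factors and for bounded noise variance. If the Gaussian variable is centered, the scale need not lie in the range of the generator (Theorem~\ref{thm:main}). If the scale is in the range, any known mean is allowed (Theorem~\ref{thm:mean}).
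\item Prove that no matrix has a better rate for all generators, when $d$ is at most a small multiple of $k$ and, for a nonzero mean, $m$ is logarithmically smaller than $k$ (Theorem~\ref{thm:lower}). This gives the $\sqrt{kd}$ law (Corollary~\ref{cor:law}) and a polynomial separation of the dual prior from each of its components.
\item Deduce that $O(k)$ explicit rows recover a centered signal to any fixed accuracy when its scale comes from a generator with $k$-sparse outputs, $n\le k^{O(1)}$, and $d\le k/\polylog n$ (Corollary~\ref{cor:signal}).
\end{enumerate}

Our construction uses the dispersers of Ta-Shma, Umans, and Zuckerman~\cite{tuz} and the incoherent vectors of DeVore~\cite{devore}. Isolating coordinates with dispersers is due to Indyk~\cite{indyk02}, and composing a graph with inner matrices appears in~\cite{indyk08,glr}. The main new step is to split each disperser output into three parts. Two parts address two different blocks of rows, so that their correlations isolate quadratically many coordinates. The third part is shared. It cuts one realization into independent pieces, which gives the concentration needed to search the range of a generator.

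\subsection{Preliminaries}
The forward model is
\begin{equation}
\y=A\bm{c}+\bm{\nu},\qquad \bm{\nu}\sim N(\bm{0},\sigma^2I), \label{eq:model}
\end{equation}
with $A\in\mathbb{R}^{m\times n}$, $n\ge2$, and $\sigma\ge0$. Only one vector $\y$ is observed.

\subsubsection{Compound Gaussian Prior}
As in~\cite{ws,lyons}, we write $\bm{c}=\z\odot\bm{u}$, where $\z$ is the scale variable and the Gaussian variable $\bm{u}$ is independent of $\bm{\nu}$. We treat $\z$ as deterministic, so our guarantees also hold for a random scale that is independent of $(\bm{u},\bm{\nu})$. For an integer $1\le k\le n$, let
\[
\Sk\coloneqq\{\z\in[0,1]^n:\norm{\z}_2^2\le k\}.
\]
This set contains every $k$-sparse vector in $[0,1]^n$. We measure the error on the \emph{variance vector} $\g\coloneqq\z\odot\z$. If $\z$ and $\widehat{\z}$ are nonnegative and $k$-sparse, then
\begin{equation}
\norm{\widehat{\z}-\z}_2^2\le\norm{\widehat{\g}-\g}_1\le\sqrt{2k}\,\norm{\widehat{\g}-\g}_2. \label{eq:z}
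\end{equation}

\subsubsection{Generators as a Prior}
Let $\mathcal{B}^d$ be the Euclidean unit ball. We require neither injectivity nor differentiability of the generator.
\begin{assumption}\label{as:G}
The map $G:\mathcal{B}^d\to\Sk$ is $L$-Lipschitz in the Euclidean norms.
\end{assumption}
We write $\Gamma(\bm{x})\coloneqq G(\bm{x})\odot G(\bm{x})$. Recall that $\mathcal{B}^d$ has an $r$-net with at most $(1+2/r)^d$ points. All nets below obey this bound.

\section{The Paired Disperser Matrix and Its Estimator}\label{sec:alg}

We use two known ingredients. The first is the disperser of~\cite{tuz}, which on $\lceil\log_2n\rceil$ input bits has seed length and entropy loss $O(\log\log n)$.

\begin{lemma}[\cite{tuz}]\label{lem:disp}
There are an absolute constant $C_0$ and an integer $\Lambda=\Lambda(n)$, with $16\log_2(2n)\le\Lambda\le(\log_2 2n)^{C_0}$, for which the following holds. For each power of two $K\le n^2$, one can compute in time polynomial in $n$ maps $g_{K,1},\dots,g_{K,\Lambda}:[n]\to[K]$ such that every $S\subseteq[n]$ with $|S|\ge\Lambda K$ satisfies
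\[
|\{g_{K,t}(i):i\in S,\ t\in[\Lambda]\}|\ge K/2.
\]
\end{lemma}
To obtain this form, repeat seeds and discard surplus output bits. When $\Lambda K>n$ the condition is empty, and constant maps suffice.

\begin{lemma}[\cite{devore}]\label{lem:code}
Let $0<\vartheta\le1$, and let the integer $\ell$ satisfy $\max\{2,1/\vartheta\}^{\ell}\ge n$. There are explicit unit vectors $\bm{\phi}_1,\dots,\bm{\phi}_n$, of dimension at most $4\ell^2/\vartheta^2$, with $|\ip{\bm{\phi}_i}{\bm{\phi}_j}|\le\vartheta$ for $i\ne j$.
\end{lemma}
These are the normalized indicators of the graphs of $n$ polynomials of degree less than $\ell$ over $\mathbb{F}_q$, for a prime $q\in[\ell/\vartheta,2\ell/\vartheta]$.

Fix a power of two $s\le n$, which sets the size of the matrix. Consider each triple $(P,M,t)$ in which $P,M\ge1$ are powers of two, $PM\le s$, and $t\in[\Lambda]$. Write
\[
g_{PM^2,t}(i)=(p(i),h(i),h'(i))\in[P]\times[M]\times[M].
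\]
We call this value the \emph{cell} of $i$, and $p(i)$ its \emph{label}. Apply Lemma~\ref{lem:code} with $\vartheta^2=PM/s$ and $\ell=\lceil\log_2n\rceil$. Form two blocks of rows whose $i$th columns are
\begin{equation}
\begin{aligned}
\bm{a}_i&=\bm{e}_{p(i)}\otimes\bm{e}_{h(i)}\otimes\bm{\phi}_i,\\
\bm{a}'_i&=\bm{e}_{p(i)}\otimes\bm{e}_{h'(i)}\otimes\bm{\phi}_i,
\end{aligned}\label{eq:blocks}
\end{equation}
where the $\bm{e}_j$ are standard basis vectors. Each block has at most $4\ell^2s$ rows, and there are $N\le\Lambda^3$ blocks. The \emph{paired disperser matrix} $A_s$ is $N^{-1/2}$ times the stack of all blocks. It is computable in polynomial time, has unit-norm columns, and has
\[
m\le\Lambda^5s
\]
rows. We pad $\bm{a}_i$ and $\bm{a}'_i$ with zeros and regard them as unit vectors in $\mathbb{R}^m$. The dependence of $p,h,h',\bm{a}_i,\bm{a}'_i$ on the triple is left implicit.

Next we build a quadratic estimator of $\ip{\w}{\g}$ for a unit vector $\w\in\mathbb{R}^n$. Fix a power of two $P\le s$ and a set $\cP\subseteq[P]$ of labels with $|\cP|\ge3P/4$. Rank the indices by decreasing $|w_i|$, and start with an empty pool. For $M=s/P,\,s/(2P),\dots,1$ in turn, put $K=PM^2$ and do the following.
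\begin{enumerate}
\item Add to the pool all indices with rank in $(\Lambda K,4\Lambda K]$.
\item While the pool has at least $\Lambda K$ members, choose a seed $t$ and a set $I$ of at least $K/(4\Lambda)$ members whose cells under $g_{K,t}$ are distinct and have labels in $\cP$. Remove $I$ from the pool and record the \emph{group} $(M,t,I)$.
\end{enumerate}
The choice in step 2 exists. By Lemma~\ref{lem:disp} the pool reaches at least $K/2$ cells, of which at least $K/4$ have labels in $\cP$. Some seed reaches at least $K/(4\Lambda)$ of those. Break all ties by a fixed rule, and define
\begin{equation}
Q_{\w,\cP}\coloneqq\frac N2\sum_{(M,t,I)}\ \sum_{i\in I}w_i\left(\bm{a}_i\bm{a}_i'^T+\bm{a}'_i\bm{a}_i^T\right), \label{eq:Q}
\end{equation}
where each group uses the two blocks of the triple $(P,M,t)$.

The statistic $\y^TQ_{\w,\cP}\y$ is reliable when no label in $\cP$ carries too much of the energy of $\z$. These labels are unknown. Algorithm~\ref{alg} therefore looks for a large set of labels on which the statistics agree. Its use of pairwise comparison directions follows the minimum distance method of~\cite{yatracos}.

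\begin{algorithm}[t]
\caption{Scale Recovery With the Matrix $A_s$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\y$, $G$, $L$, and a confidence parameter $\delta\in(0,1)$
\STATE Let $\cN$ be the image under $\Gamma$ of a $\frac1{2L}$-net of $\mathcal{B}^d$.
\STATE Let $\cW$ be the set of normalized differences of distinct points of $\cN$.
\STATE Let $P\ge1$ be the least power of two with $P\ge\ln(2|\cN|^2/\delta)$.
\IF{$P>s$ or $\cW=\emptyset$}
\STATE Set $\widetilde{\g}=\bm{0}$.
\ELSE
\STATE Over $\widetilde{\g}\in\mathbb{R}^n$ and $\widetilde{\cP}\subseteq[P]$ with $|\widetilde{\cP}|\ge7P/8$, minimize
\[
\max_{\w\in\cW}\ \max_{\substack{\cP\subseteq\widetilde{\cP}\\|\cP|\ge3P/4}}\left|\y^TQ_{\w,\cP}\y-\ip{\w}{\widetilde{\g}}\right|.
\]
\ENDIF
\ENSURE A point $\widehat{\g}\in\cN$ nearest to $\widetilde{\g}$
\end{algorithmic}
\end{algorithm}

For each $\widetilde{\cP}$, the minimization is a linear program. The algorithm thus runs in time polynomial in $n$, $1/\delta$, and the size of the net. It does not use $k$ or $\sigma$.

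\section{Recovery Results}

\subsection{Preliminaries}
Throughout, $C$ denotes an absolute constant that may change between occurrences, and
\[
V\coloneqq1+\frac ks+\sigma^2,\qquad \Sigma_{\z}\coloneqq A_s\Diag(\g)A_s^T+\sigma^2I.
\]
We consider two models for $\bm{u}$. The first includes the choice $N(\bm{0},I)$ made in the experiments of~\cite{lyons}.
\begin{assumption}\label{as:c}
The entries of $\bm{u}$ are independent, with mean zero, variance one, and sub-Gaussian norm at most $\kappa$, where $\kappa\ge1$.
\end{assumption}
\begin{assumption}\label{as:m}
We have $\bm{u}\sim N(\bm{\mu}_u,\tau^2I)$ with $\tau>0$, and $\bm{\mu}_u,\tau,\sigma$ are known. We put $b\coloneqq\norm{\bm{\mu}_u}_\infty/\tau$.
\end{assumption}
The pure GAN prior is the excluded limit $\bm{\mu}_u=\bm{1}$, $\tau=0$.

\subsection{Core Theoretical Guarantees}
We begin with two propositions. The first shows that $A_s$ gives access to every linear functional of $\g$.

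\begin{proposition}\label{prop:quad}
Let $\z\in\Sk$, and let $P\le s$ be a power of two. There is a set $\cP_{\z}\subseteq[P]$ with $|\cP_{\z}|\ge7P/8$ and the following property. For every unit vector $\w$ and every $\cP\subseteq\cP_{\z}$ with $|\cP|\ge3P/4$, the matrix $Q=Q_{\w,\cP}$ satisfies
\begin{align}
|\tr(Q\Sigma_{\z})-\ip{\w}{\g}|&\le\Lambda^3V\sqrt P,\label{eq:bias}\\
\norm{\Sigma_{\z}^{1/2}Q\Sigma_{\z}^{1/2}}_F&\le\Lambda^6V,\label{eq:frob}\\
\norm{\Sigma_{\z}^{1/2}Q\Sigma_{\z}^{1/2}}_{\rm op}&\le\Lambda^6V/\sqrt P.\label{eq:op}
\end{align}
\end{proposition}

The second shows that distant scales are easy to distinguish, whatever the means of the measurements.

\begin{proposition}\label{prop:aff}
Let $\sigma>0$ and $\z,\z'\in\Sk$. Let $f,f'$ be Gaussian densities with arbitrary means and with covariances $\Sigma_{\z},\Sigma_{\z'}$. If $H\ge0$ and $\norm{\g-\g'}_2\ge2\Lambda^3V+4\Lambda^6V\sqrt H$, then $\int\sqrt{ff'}\le e^{-H}$.
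\end{proposition}

These are proved in Appendices~\ref{ap:quad} and~\ref{ap:aff}. They lead to our two recovery theorems.

\begin{theorem}\label{thm:main}
Let $A=A_s$, and let Assumptions~\ref{as:G} and~\ref{as:c} hold. For every $\z\in\Sk$, with probability at least $1-\delta$, Algorithm~\ref{alg} returns $\widehat{\g}$ with $\norm{\widehat{\g}-\g}_2\le\mathcal{E}$, where
\begin{multline*}
\mathcal{E}\coloneqq\min_{\bm{x}\in\mathcal{B}^d}\norm{\Gamma(\bm{x})-\g}_2\\
+C\kappa^2\Lambda^6\Big(1+\frac ks+\sigma^2\Big)\sqrt{d\ln(1+4L)+\ln\tfrac2\delta}.
\end{multline*}
\end{theorem}
The representation error is thus not amplified, however severe the undersampling.

\begin{theorem}\label{thm:mean}
Let $A=A_s$, let Assumptions~\ref{as:G} and~\ref{as:m} hold, and let $\delta\in(0,1)$. There is an estimator $\widehat{\z}$, with values in the range of $G$, such that for every $\z$ in that range, with probability at least $1-\delta$,
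\begin{multline*}
\norm{\widehat{\g}-\g}_2\le C\Lambda^6\Big(1+\frac ks+\frac{\sigma^2}{\tau^2}\Big)\\
\times\sqrt{d\ln\frac{n(1+L)(1+b)}{\delta}}.
\end{multline*}
\end{theorem}
The proofs are in Appendices~\ref{ap:main} and~\ref{ap:mean}. If $\bm{\mu}_u=\bm{1}$, then $\mathbb{E}\norm{\bm{c}-\z}_2^2\le\tau^2k$. For small $\tau$ and a generator with $k$-sparse outputs, Theorem~\ref{thm:mean} and (\ref{eq:z}) therefore recover $\bm{c}$ itself.

The converse applies to all matrices, with no constraint on their norm, and at every noise level.

\begin{theorem}\label{thm:lower}
Let $A\in\mathbb{R}^{m\times n}$ be arbitrary.
\begin{enumerate}
\item[(a)] Let Assumption~\ref{as:m} hold, let $d\ge8$, and suppose that $d+m\ln(1+2b\sqrt k)\le k/16$. There is a $\sqrt k$-Lipschitz generator $G:\mathcal{B}^d\to\Sk$ with $k$-sparse outputs such that every estimator, at some $\z$ in its range, has
\[
\norm{\widehat{\g}-\g}_2^2\ge2^{-11}\min\Big\{k,\ d\Big(1+\frac km\Big)^2\Big\}
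\]
with probability at least $1/2$.
\item[(b)] If instead $\bm{u}=\bm{\mu}_u$ is deterministic and $m\le k/2$, the same conclusion holds with lower bound $k/8$ for an affine generator with $d=1$.
\end{enumerate}
\end{theorem}
This is proved in Appendix~\ref{ap:lower}. Part (b) says that the GAN prior alone needs more than $k/2$ rows. For the CG prior alone, with an arbitrary $k$-sparse scale, take $d=\lfloor k/32\rfloor$ in part (a), with $k\ge256$. The squared error is then of order $k$ whenever $m\ln(1+2b\sqrt k)\le k/32$. The combined prior needs far fewer rows.

\begin{corollary}[Square-root law]\label{cor:law}
There is an absolute constant $C_1$ for which the following holds. Let Assumption~\ref{as:m} hold with $\sigma\le\tau$ and $b\le n$. Let $\sqrt k\le L\le n$, $0<\varepsilon<2^{-11}$, and $8\le d\le\varepsilon k/\Lambda^{C_1}$. Call a matrix \emph{universal} if, for every $G$ satisfying Assumption~\ref{as:G}, some estimator achieves $\norm{\widehat{\g}-\g}_2^2\le\varepsilon k$ with probability at least $2/3$ at each $\z$ in the range of $G$. The least number $m^*$ of rows of a universal matrix satisfies
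\[
2^{-7}\sqrt{kd/\varepsilon}\le m^*\le\Lambda^{C_1}\sqrt{kd/\varepsilon},
\]
and some $A_s$ is universal within the upper bound.
\end{corollary}
In particular, for noiseless measurements and $\bm{\mu}_u=\bm{1}$, a Gaussian variable with standard deviation $1/n$ already lowers the requirement from order $k$ to about $\sqrt{kd}$.

Finally, the estimated scale can be used to reconstruct a centered signal.

\begin{corollary}\label{cor:signal}
In Theorem~\ref{thm:main}, let $\bm{u}\sim N(\bm{0},I)$, and suppose that $\z$ and all outputs of $G$ are $k$-sparse. Let $n\le k^a$, $0<\varepsilon\le1$, $\sigma^2\le\varepsilon$, and $\omega=\ln(4n/\delta)$. After at most $4\lceil2a\rceil^2k/\varepsilon$ explicit rows, independent of $G$, are appended to $A_s$, there is an estimator that satisfies
\[
\norm{\widehat{\bm{c}}-\bm{c}}_2\le\min\Big\{\sqrt{2\varepsilon k/\delta}+\mathcal{E}\sqrt{\omega/\varepsilon},\ \sqrt{32\varepsilon k\omega}\Big\}
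\]
with probability at least $1-3\delta$.
\end{corollary}
Both corollaries are proved in Appendix~\ref{ap:cor}. To read the second, fix $a$ and $\delta$, let $L\le n$, let $k$ be large, and take $s$ of order $k/\Lambda^5$. There are $O(k/\varepsilon)$ rows in total. If $\z$ is in the range of $G$ and $d\le\varepsilon^2k/\polylog n$, the squared error is $O(\varepsilon k)$, and neither quantity contains a logarithm. If the generator is arbitrarily inaccurate, the squared error is still $O(\varepsilon k\ln n)$. In the noiseless case it therefore does not saturate at the representation error.

\section{Conclusion and Future Work}
The Gaussian variable in the dual prior of~\cite{lyons} writes the scale into the covariance of the measurements. A well-designed matrix can read it there for every generator at once. For bounded scales of energy at most $k$, and in the regime of Corollary~\ref{cor:law}, this takes $\sqrt{kd}$ rows up to logarithmic factors, and an explicit matrix achieves it.

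Several limitations remain. The logarithmic factors are large, so the construction is not intended for practical image sizes. The estimators search a net, and we prove nothing about the iterative algorithm of~\cite{lyons}. Robustness to an inaccurate generator is established only for a centered Gaussian variable. Finally, our matrix is designed for the purpose. Theorem~\ref{thm:lower} applies to Radon matrices, but a matching upper bound for them is not proved here.

\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:quad}}\label{ap:quad}
Define the \emph{load} of a label $p_0\in[P]$ as the sum of $\sum_{j:p(j)=p_0}\gamma_j$ over all triples $(P,M,t)$ with the given $P$. There are at most $\Lambda\log_2(2n)\le\Lambda^2/16$ such triples, so the loads sum to at most $\Lambda^2k/16$. Let $\cP_{\z}$ be the set of labels with load at most $\Lambda^2k/P$. Then $|\cP_{\z}|\ge15P/16$.

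\emph{Step 1: The groups.}
The stage with $K=PM^2$ inherits fewer than $4\Lambda K$ indices and adds at most $3\Lambda K$. It therefore creates at most $28\Lambda^2$ groups. There are at most $\Lambda/16$ stages, and hence at most $2\Lambda^3$ groups.

The index of rank $j$ has $|w_i|\le j^{-1/2}$, and all members of the pool have rank above $\Lambda K$. So in a group $(M,t,I)$,
\begin{equation}
|w_i|\le\frac1{M\sqrt{\Lambda P}}\qquad(i\in I).\label{eq:w}
\end{equation}
The indices that belong to no group are of two kinds. Those of rank at most $\Lambda P$, together with the final pool, number at most $2\Lambda P$. The others have rank above $4\Lambda s^2/P$, and so satisfy $|w_i|\le\sqrt P/s$. Since $\norm{\g}_\infty\le1$ and $\norm{\g}_1\le k$,
\begin{equation}
\sum_{i\text{ in no group}}|w_i|\gamma_i\le\sqrt{2\Lambda P}+\frac ks\sqrt P.\label{eq:rest}
\end{equation}

\emph{Step 2: The bias.}
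Let $F=[\,A_s\Diag(\z)\ \ \sigma I\,]$, so that $FF^T=\Sigma_{\z}$. For a fixed group, put
\begin{gather*}
\bm{f}_i=\sqrt NF^T\bm{a}_i,\qquad \bm{f}'_i=\sqrt NF^T\bm{a}'_i,\\
B=\sum_{i\in I}w_i\bm{f}_i\bm{f}_i'^T.
\end{gather*}
Then $F^TQF$ is the symmetric part of the sum of the matrices $B$ over all groups. Now $\sqrt N\ip{\bm{a}_i}{A_s\bm{e}_j}=\ip{\bm{a}_i}{\bm{a}_j}$, and likewise for $\bm{a}'_i$. Also $\ip{\bm{a}_i}{\bm{a}'_i}=0$, because the two blocks occupy different rows. Therefore
\[
\ip{\bm{f}_i}{\bm{f}'_i}=\sum_j\gamma_j\ip{\bm{a}_i}{\bm{a}_j}\ip{\bm{a}'_i}{\bm{a}'_j}.
\]
The term $j=i$ equals $\gamma_i$. By (\ref{eq:blocks}), any other term vanishes unless $j$ has the same cell as $i$, and its magnitude is then at most $\gamma_jPM/s$. The cells of $I$ are distinct, so each $j$ occurs for at most one $i\in I$. With (\ref{eq:w}), this gives
\[
\Big|\tr B-\sum_{i\in I}w_i\gamma_i\Big|\le\frac{k}{M\sqrt{\Lambda P}}\cdot\frac{PM}{s}=\frac{k\sqrt P}{s\sqrt\Lambda}.
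\]
Sum over the groups and add (\ref{eq:rest}). The total is at most $\sqrt P\,[(2\Lambda^{5/2}+1)k/s+\sqrt{2\Lambda}]$, which proves (\ref{eq:bias}) because $\Lambda\ge32$.

\emph{Step 3: The norms.}
Within a group,
\[
\ip{\bm{f}_i}{\bm{f}_l}=\sum_j\gamma_j\ip{\bm{a}_i}{\bm{a}_j}\ip{\bm{a}_l}{\bm{a}_j}+N\sigma^2\ip{\bm{a}_i}{\bm{a}_l}.
\]
This vanishes unless $p(i)=p(l)$ and $h(i)=h(l)$. Similarly, $\ip{\bm{f}'_i}{\bm{f}'_l}$ vanishes unless $p(i)=p(l)$ and $h'(i)=h'(l)$. Since the cells are distinct, the matrices $\bm{f}_i\bm{f}_i'^T$, $i\in I$, are pairwise orthogonal in the Frobenius inner product.

Fix a label $p_0\in\cP$, and let $B_{p_0}$ be the part of $B$ that comes from indices with this label. For $h_0\in[M]$, put
\[
v(h_0)=1+N\sigma^2+\frac{PM}s\sum_{j:\,p(j)=p_0,\ h(j)=h_0}\gamma_j,
\]
and define $v'$ in the same way from $h'$. If $p(i)=p_0$, then $\norm{\bm{f}_i}_2^2\le v(h(i))$ and $\norm{\bm{f}'_i}_2^2\le v'(h'(i))$. As $p_0\in\cP_{\z}$,
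\[
\sum_{h_0}v(h_0)\le M\Big(1+N\sigma^2+\frac{\Lambda^2k}s\Big)\le M\Lambda^3V,
\]
and the same holds for $v'$. Using the orthogonality, (\ref{eq:w}), and the distinctness of the cells,
\[
\norm{B_{p_0}}_F^2\le\frac1{M^2\Lambda P}\sum_{h_0,h_0'}v(h_0)v'(h_0')\le\frac{\Lambda^5V^2}P.
\]
For different labels, the matrices $B_{p_0}$ have orthogonal column spaces and orthogonal row spaces. Hence
\[
\norm{B}_F\le\Lambda^{5/2}V,\qquad\norm{B}_{\rm op}\le\Lambda^{5/2}V/\sqrt P.
\]
Summing over at most $2\Lambda^3$ groups and symmetrizing gives (\ref{eq:frob}) and (\ref{eq:op}) for $F^TQF$. This symmetric matrix has the same nonzero eigenvalues as $\Sigma_{\z}^{1/2}Q\Sigma_{\z}^{1/2}$, which completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:aff}}\label{ap:aff}
The entrywise square root of $(\g+\g')/2$ lies in $\Sk$, and its covariance matrix is $\overline\Sigma=(\Sigma_{\z}+\Sigma_{\z'})/2$. Put
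\[
X=\overline\Sigma^{-1/2}(\Sigma_{\z}-\Sigma_{\z'})\overline\Sigma^{-1/2}.
\]
Take $P=1$, $\w=(\g-\g')/\norm{\g-\g'}_2$, and $Q=Q_{\w,\{1\}}$. For $P=1$, the set in Proposition~\ref{prop:quad} is $\{1\}$ for every scale. Apply (\ref{eq:bias}) to $\z$ and $\z'$, and (\ref{eq:frob}) to $\overline\Sigma$. The Cauchy--Schwarz inequality gives
\[
\norm{\g-\g'}_2-2\Lambda^3V\le\tr\big(Q(\Sigma_{\z}-\Sigma_{\z'})\big)\le\Lambda^6V\norm{X}_F.
\]
Thus $\norm{X}_F\ge4\sqrt H$. In the formula for the Bhattacharyya coefficient of two Gaussians, the factor containing the means is at most one. Therefore
\begin{align*}
\int\sqrt{ff'}&\le\frac{(\det\Sigma_{\z}\det\Sigma_{\z'})^{1/4}}{(\det\overline\Sigma)^{1/2}}=\det\big(I-X^2/4\big)^{1/4}\\
&\le\exp\big(-\norm{X}_F^2/16\big)\le e^{-H}.
\end{align*}
This is the claimed bound. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{ap:main}
We use the Hanson--Wright inequality~\cite{rv} in the following form. If $\bm{\xi}$ has independent centered entries with variance one and sub-Gaussian norm at most $\kappa$, then for every matrix $B$ and every $H>0$,
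\[
|\bm{\xi}^TB\bm{\xi}-\tr B|\le C\kappa^2\big(\sqrt H\norm{B}_F+H\norm{B}_{\rm op}\big)
\]
with probability at least $1-2e^{-H}$.

Put $\eta=C\kappa^2\Lambda^6V\sqrt P$, with $C$ large enough. We first show that, with probability at least $1-\delta$,
\begin{equation}
|\ip{\w}{\widetilde{\g}-\g}|\le2\eta\quad\text{for all }\w\in\cW.\label{eq:unif}
\end{equation}
There is nothing to prove if $\cW$ is empty. If $P>s$, then $\widetilde{\g}=\bm{0}$ and $\norm{\g}_2\le\sqrt k\le(1+k/s)\sqrt s\le\eta$.

Otherwise, write $\y=F\bm{\xi}$, where $\bm{\xi}$ consists of $\bm{u}$ and a standard Gaussian vector. There are at most $|\cN|^22^P$ pairs $(\w,\cP)$ with $\w\in\cW$, $\cP\subseteq\cP_{\z}$, and $|\cP|\ge3P/4$. This collection does not depend on the data. Apply Proposition~\ref{prop:quad} and the Hanson--Wright inequality with $H=2P$ to each pair. All of them satisfy
\begin{equation}
|\y^TQ_{\w,\cP}\y-\ip{\w}{\g}|\le\eta,\label{eq:good}
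\end{equation}
except with probability at most $2|\cN|^22^Pe^{-2P}\le\delta$.

On this event, the objective in Algorithm~\ref{alg} is at most $\eta$ at $(\g,\cP_{\z})$. It is therefore at most $\eta$ at the minimizer $(\widetilde{\g},\widetilde{\cP})$. The set $\cP=\widetilde{\cP}\cap\cP_{\z}$ has at least $3P/4$ members. For this set, (\ref{eq:good}) holds both for $\g$ and for $\widetilde{\g}$, and (\ref{eq:unif}) follows.

Let $\g_0\in\cN$ be nearest to $\g$. Expanding $\norm{\widehat{\g}-\widetilde{\g}}_2^2\le\norm{\g_0-\widetilde{\g}}_2^2$ and applying (\ref{eq:unif}) gives
\begin{align*}
\norm{\widehat{\g}-\g}_2^2-\norm{\g_0-\g}_2^2&\le2\ip{\widehat{\g}-\g_0}{\widetilde{\g}-\g}\\
&\le4\eta\big(\norm{\widehat{\g}-\g}_2+\norm{\g_0-\g}_2\big).
\end{align*}
Hence $\norm{\widehat{\g}-\g}_2\le\norm{\g_0-\g}_2+4\eta$. The map $\Gamma$ is $2L$-Lipschitz, so $\norm{\g_0-\g}_2\le\min_{\bm{x}}\norm{\Gamma(\bm{x})-\g}_2+1$. The theorem now follows from $P\le2\ln(2|\cN|^2/\delta)$ and $|\cN|\le(1+4L)^d$. \qed

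\subsection{Proof of Theorem~\ref{thm:mean}}\label{ap:mean}
The estimator adds an independent standard Gaussian vector to $\y/\tau$. The result has a Gaussian density $f_{\z}$ with mean $A_s(\bm{\mu}_u\odot\z)/\tau$. Its covariance is $\Sigma_{\z}$, with $\sigma^2$ replaced by $1+\sigma^2/\tau^2$. We make this replacement throughout the proof, so that $V\le2(1+k/s+\sigma^2/\tau^2)$.

Put $\rho=\delta/(2\sqrt n(1+b))$, and let $\mathcal{Z}$ be the image under $G$ of a $(\rho/L)$-net of $\mathcal{B}^d$. Let $\widehat{\z}$ maximize the likelihood over $\mathcal{Z}$. Put $H=\ln(2|\mathcal{Z}|/\delta)$, and choose $\z_0\in\mathcal{Z}$ with $\norm{\z-\z_0}_2\le\rho$.

Suppose first that the data have density $f_{\z_0}$. The event $f_{\z'}\ge f_{\z_0}$ has probability at most $\int\sqrt{f_{\z'}f_{\z_0}}$. Proposition~\ref{prop:aff} and a union bound show that
\begin{equation}
\norm{\widehat{\g}-\g_0}_2\le2\Lambda^3V+4\Lambda^6V\sqrt H\label{eq:mle}
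\end{equation}
with probability at least $1-\delta/2$.

It remains to compare $f_{\z}$ with $f_{\z_0}$. Both covariances dominate $I$. Since $A_s$ has unit-norm columns, the means differ by at most $\sqrt n\,b\rho$, and
\[
\norm{\Sigma_{\z}-\Sigma_{\z_0}}_F\le\norm{\g-\g_0}_1\le2\sqrt n\,\rho.
\]
The covariance part of the Kullback--Leibler divergence is at most its symmetrization, which equals $\frac12\norm{\Sigma_{\z}^{-1/2}(\Sigma_{\z}-\Sigma_{\z_0})\Sigma_{\z_0}^{-1/2}}_F^2$. The divergence is therefore at most $2n\rho^2+nb^2\rho^2/2\le\delta^2/2$. By Pinsker's inequality, the total variation distance is at most $\delta/2$.

Thus (\ref{eq:mle}) holds with probability at least $1-\delta$ under $f_{\z}$. The bounds $\norm{\g-\g_0}_2\le2\rho\le1$ and $|\mathcal{Z}|\le(1+2L/\rho)^d$ complete the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{ap:lower}
All scales in this proof vanish outside $[k]$. We restrict $A$, $\bm{c}$, and $\bm{\mu}_u$ to these coordinates.

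\emph{Part (a).} Put $r=\min\{m,k\}$. Let the columns of $U$ be an orthonormal basis of the row space of $A$, and put $\Pi=UU^T$. The data are a function of $U^T\bm{c}/\tau$ and independent noise, so we may assume that $U^T\bm{c}/\tau$ is observed.

Since $\tr\Pi\le r$, there is a set $J$ of $k'=\lceil k/2\rceil$ indices with $\Pi_{ii}\le2r/k$. Define $\alpha>0$ by
\[
\alpha^2=\min\Big\{\frac14,\ \frac{dk}{16r^2}\Big\}.
\]
For $\bm{\zeta}\in\{\pm1\}^J$, extended by zero to $[k]$, let $\z_{\bm{\zeta}}$ be the scale with variance vector $\g_{\bm{\zeta}}=(\bm{1}+\alpha\bm{\zeta})/2$. Its entries lie in $[1/2,1]$. The observation is Gaussian with covariance $(I+\alpha X_{\bm{\zeta}})/2$, where $X_{\bm{\zeta}}=U^T\Diag(\bm{\zeta})U$. Its mean has norm at most $b\sqrt k$.

For uniformly random signs,
\[
\mathbb{E}\norm{X_{\bm{\zeta}}}_F^2=\sum_{i\in J}\Pi_{ii}^2\le\frac{2r^2}k.
\]
So at least $2^{k'-1}$ sign vectors have $\norm{X_{\bm{\zeta}}}_F^2\le4r^2/k$. The possible means are covered by $(1+2b\sqrt k)^m$ unit balls. Hence at least $2^{k'-1}(1+2b\sqrt k)^{-m}$ of these sign vectors have their means in a single unit ball, with center $\bm{o}$.

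By Hoeffding's inequality, a Hamming ball of radius $k'/4$ contains at most $2^{k'}e^{-k'/8}$ sign vectors. A greedy selection therefore leaves at least
\[
\tfrac12e^{k'/8}(1+2b\sqrt k)^{-m}\ge\tfrac12e^d\ge2^d
\]
vectors at pairwise Hamming distance above $k'/4$. Keep $2^d$ of them. Their variance vectors have pairwise squared distance at least $\alpha^2k/8$.

We have $\norm{\alpha X_{\bm{\zeta}}}_{\rm op}\le1/2$, and $x-\ln(1+x)\le x^2$ for $|x|\le1/2$. The divergence of each selected law from $N(\bm{o},I/2)$ is thus at most
\[
1+\tfrac12\alpha^2\norm{X_{\bm{\zeta}}}_F^2\le1+d/8.
\]
By Fano's inequality~\cite{tsybakov}, every test among these laws has average error probability at least
\[
1-\frac{1+d/8+\ln2}{d\ln2}\ge\frac12.
\]
So every estimator, at some selected scale, has squared error at least $\alpha^2k/32$ with probability at least $1/2$. Since $k/r\ge(1+k/m)/2$, this is at least the stated bound.

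It remains to place the selected scales in the range of a generator. By volume comparison, $\mathcal{B}^d$ contains $2^d$ points at pairwise distance at least $1/2$. Map them to the selected scales. Each coordinate of this map is $1$-Lipschitz, and so extends to a $1$-Lipschitz function from $\mathcal{B}^d$ to $[0,1]$. The resulting generator is $\sqrt k$-Lipschitz.

\emph{Part (b).} A vertex $\bm{v}$ of the polytope $\{\bm{v}\in[-1,1]^k:A(\bm{\mu}_u\odot\bm{v})=\bm{0}\}$ has at least $k-m\ge k/2$ entries equal to $\pm1$. Put $G(x)=(\bm{1}+x\bm{v})/2$ for $x\in[-1,1]$. The law of $\y$ does not depend on $x$, while $\Gamma(1)-\Gamma(-1)=\bm{v}$. At one of $x=\pm1$, the squared error is therefore at least $\norm{\bm{v}}_2^2/4\ge k/8$ with probability at least $1/2$. \qed

\subsection{Proofs of the Corollaries}\label{ap:cor}
\begin{proof}[Proof of Corollary~\ref{cor:law}]
For $s\le k$, Theorem~\ref{thm:mean} with $\delta=1/3$ bounds the squared error by $C\Lambda^{13}dk^2/s^2$. Let $s$ be the least power of two with $s^2\ge C\Lambda^{13}kd/\varepsilon$. If $C_1$ is large enough, then $s\le k$, the matrix $A_s$ is universal, and $\Lambda^5s\le\Lambda^{C_1}\sqrt{kd/\varepsilon}$.

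Conversely, let $m<2^{-7}\sqrt{kd/\varepsilon}$. Then $m\le k/\Lambda^{C_1/2}$, so the hypothesis of Theorem~\ref{thm:lower}(a) holds for large $C_1$. The lower bound there is at least $\min\{2^{-11}k,8\varepsilon k\}>\varepsilon k$. No matrix with $m$ rows is universal.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:signal}]
Append the matrix $\Phi$ whose columns are given by Lemma~\ref{lem:code} with $\vartheta^2=\varepsilon/k$ and $\ell=\lceil2a\rceil$. Let $\y'$ be the additional measurements, and put $\bm{r}=\Phi^T\y'$ and $\theta=2\varepsilon$. The variable $r_i-c_i$ is centered Gaussian and independent of $c_i$. Its variance is at most $\vartheta^2k+\sigma^2\le\theta$. With probability at least $1-\delta$, for all $i$,
\begin{equation}
|r_i-c_i|\le\lambda\coloneqq\sqrt{2\theta\omega},\qquad r_i^2\le2\omega(\gamma_i+\theta).\label{eq:r}
\end{equation}

Put $\psi_i=\gamma_i/(\gamma_i+\theta)$ and $\widehat\psi_i=\widehat\gamma_i/(\widehat\gamma_i+\theta)$. Let $\widehat c_i$ be the point of $[r_i-\lambda,r_i+\lambda]$ nearest to $\widehat\psi_ir_i$. This is a limited translation rule in the sense of~\cite{em}. On (\ref{eq:r}) the interval contains $c_i$, so
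\[
|\widehat c_i-c_i|\le\min\{2\lambda,\ |\widehat\psi_ir_i-c_i|\}.
\]
The right side vanishes outside the supports of $\g$ and $\widehat{\g}$. Hence $\norm{\widehat{\bm{c}}-\bm{c}}_2^2\le8k\lambda^2=32\varepsilon k\omega$.

For the other bound, note that
\[
\mathbb{E}\norm{\bm{\psi}\odot\bm{r}-\bm{c}}_2^2\le\sum_i\frac{\gamma_i\theta}{\gamma_i+\theta}\le k\theta.
\]
By Markov's inequality, $\norm{\bm{\psi}\odot\bm{r}-\bm{c}}_2^2\le k\theta/\delta$ with probability at least $1-\delta$. Also $|\widehat\psi_i-\psi_i|\le|\widehat\gamma_i-\gamma_i|/(\gamma_i+\theta)$, so (\ref{eq:r}) gives
\[
\norm{(\widehat{\bm{\psi}}-\bm{\psi})\odot\bm{r}}_2^2\le\frac{2\omega}\theta\norm{\widehat{\g}-\g}_2^2.
\]
Theorem~\ref{thm:main}, the triangle inequality, and a union bound finish the proof.
\end{proof}

\end{document}
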